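\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\MSE}{\mathcal{M}}

\title{Optimal Action Noise for Estimating the Policy Gradient\\
of Nearly Deterministic Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators based on the policy gradient theorem add noise to the actions, and this noise is thought to keep them inaccurate even when the dynamics are nearly deterministic. We determine their sample complexity under the best symmetric action noise, which may depend on time and on the history. Consider $T$ decisions, $d$-dimensional actions, accuracy $\epsilon$, system noise $\sigma\ll\epsilon$, and an exact value baseline. In normalized units, the optimal number of rollouts has order
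\[
1+\frac{T}{\epsilon^2}\left(d-1+\frac{d}{(\epsilon/\sigma)^{2/T}-1}\right).
\]
With scalar actions, one rollout therefore suffices once $\sigma\lesssim\epsilon^{T+1}$. With $d\ge2$, no choice of noise avoids the $\epsilon^{-2}$ rate, and Gaussian noise that decays geometrically along the rollout is optimal. Mean squared error behaves differently: for scalar actions its optimum decays only as $1/\log^2(1/\sigma)$, with a constant given by iterated zeros of Bessel functions.
\end{abstract}

\section{Introduction}

Many control problems are nearly deterministic: the next state is a smooth function of the state and action, plus a disturbance of small size $\sigma$. \citet{bastani} studied which estimators of the policy gradient benefit from this structure. Finite differences do, needing on the order of $\sigma^2/\epsilon^4$ rollouts for accuracy $\epsilon$. For the estimator based on the policy gradient theorem \citep{williams,sutton}, with Gaussian action noise and an exact value baseline, he proved bounds $\tilde O(1/\epsilon^2)$ and $\tilde\Omega(1/\epsilon)$, and the lower bound holds even at $\sigma=0$.

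The action noise, however, is chosen by the user. For a general noise density $p_\xi$, Theorem~4.7 of \citet{bastani} gives a lower bound in terms of $n_\xi$, the sample complexity of estimating $\E[\xi\cdot\nabla\log p_\xi(\xi)]$. Because $n_\xi$ does not involve $\sigma$, his Section~5 concludes that no choice of $p_\xi$ makes the sample complexity small. But $n_\xi$ itself can be small. If $p_\xi(\xi)\propto1/|\xi|$ on intervals carrying most of the mass, then $\xi\cdot\nabla\log p_\xi(\xi)$ equals its mean $-1$ there, and $n_\xi=1$. This raises the question we answer: \emph{how many rollouts does the estimator need when the action noise is chosen as well as possible?}

\textbf{Main results.}
Let $T$ be the number of decisions and $d$ the action dimension. We fix the confidence level, normalize the effect of each action on the return, and take the worst case over smooth nonlinear systems with $\sigma\ll\epsilon$. Section~\ref{sec:main} has the precise statements.
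\begin{itemize}
\item For $d=1$, the optimal noise needs $n=\Theta\big(1+T\epsilon^{-2}/((\epsilon/\sigma)^{2/T}-1)\big)$ rollouts. The estimator does benefit from near determinism, at the rate $\sigma^{2/T}$.
\item For $d\ge2$, the optimal noise needs $n=\Theta\big(dT\epsilon^{-2}(1+T/\log(\epsilon/\sigma))\big)$ rollouts.
\item If one density must be used at every step, the optimum is $n=\Theta(dT^2/\epsilon^2)$ unless $d=T=1$. This closes the gap between $1/\epsilon$ and $1/\epsilon^2$.
\item The optimal mean squared error of one rollout tends to $(d-1)T$ as $\sigma\to0$. For $d=1$, it has order $1/\log^2(1/\sigma)$. We find the exact constant when the baseline is the value function of the deterministic policy.
\end{itemize}
The last item shows that the sample complexity cannot be read off from the variance. Our lower bounds on $n$ accordingly assume nothing about the moments of the score.

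\textbf{Motivation for decaying noise.}
The value baseline at time $t$ cancels the effect of all earlier action noise. Later action noise remains in the return, where it masks the effect of action $t$. So each perturbation should be large compared with those after it. The first must also be below $\epsilon$ to control bias, and the last should be above $\sigma$. Fitting $T$ scales between $\sigma$ and $\epsilon$ gives the ratio $(\epsilon/\sigma)^{1/T}$. This is the power allocation used for successive decoding in a Gaussian multiple-access channel \citep[Chapter~15]{cover}. Most of our work goes into showing that adaptive or heavy-tailed noise cannot beat it.

\textbf{Related work.}
For Gaussian policies, \citet{preiss} bound the variance of the estimator on linear-quadratic systems. \citet{han} compute it exactly for linear and polynomial systems, and note that an exact baseline keeps it bounded as the policy covariance shrinks. Like \citet{bastani}, they use the same noise distribution at each step.

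The perturbation distribution has been optimized for finite-difference estimators \citep{sadegh,roberts,gao,ma}. There the weight on each sample can be chosen freely, as in the reciprocal weights of \citet{spall} and the spherical weights of \citet{flaxman}, and $d-1$ is the familiar relative variance of a random direction. In the policy gradient theorem the weight must be the score of the sampling density. Our shell noise is designed so that the score equals those classical weights with high probability. \citet{parmas} instead fix the density and optimize an importance sampling distribution. These works concern a single perturbation and second moments.

The minimum Fisher information on a unit interval is $4\pi^2$ (see \citealp{huber,bickel}), and \citet{landsman} treats the analogous problem for a scale parameter. The case $T=1$ of our result on mean squared error rests on this classical fact. We have not seen the recursion for larger $T$ elsewhere. Finally, there are lower bounds for gradient estimation in finite MDPs \citep{huang} and linear systems \citep{ziemann}, and for policy optimization \citep{paczolay}. They do not address the design of the action noise as $\sigma\to0$.

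\section{Preliminaries}

We consider a system with a fixed initial state $s_0$, actions $a_t\in\R^d$, and transitions
\[
s_{t+1}=f_t(s_t,a_t)+\zeta_t\qquad(t=0,\dots,T-1).
\]
The disturbances $\zeta_t$ are independent and centered, with $\E\|\zeta_t\|^2\le\sigma^2$. The return from time $t$ is $\hat Q_t=\sum_{t'=t}^{T-1}R_{t'}(s_{t'},a_{t'})+R_T(s_T)$. A deterministic policy $a_t=\pi_{\theta,t}(s_t)$ has expected return $J(\theta)=\E\hat Q_0$. At the current $\theta$, let $Q_t$ and $V_t$ be its $Q$ function and value function, with $V_T=R_T$. Define
\[
M_t(s)=\partial_\theta\pi_{\theta,t}(s),\qquad
g_t(s)=\nabla_aQ_t(s,\pi_{\theta,t}(s)),\qquad
G_t(s)=M_t(s)^\top g_t(s).
\]
By the chain rule, $\nabla J(\theta)=\sum_t\E\,G_t(s_t)$ along rollouts of $\pi_\theta$ \citep{silver}. This gradient is our target, so any bias caused by action noise counts as error. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

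\section{Policy Gradient Algorithms}
\label{sec:alg}

\textbf{Noise schemes.}
The algorithm plays $a_t=\pi_{\theta,t}(s_t)+\xi_t$. Let $h_t=(s_0,\xi_0,\dots,\xi_{t-1},s_t)$. A \emph{scheme} specifies, measurably in $h_t$, an even and continuously differentiable density $p_t(\cdot\mid h_t)$ for $\xi_t$, with $\E\|\xi_t\|<\infty$. It is \emph{stationary} if $p_t$ depends on neither $t$ nor $h_t$. A scheme may be tuned to $\sigma$, $\epsilon$ and all the other constants below, but not to the unknown system.

\textbf{The estimator.}
Let $w_t=-\nabla_\xi\log p_t(\xi_t\mid h_t)$. With the noise density held fixed, the score of action $a_t$ with respect to $\theta$ is $M_t(s_t)^\top w_t$. The estimator $\hat D$ is the average, over $n$ independent rollouts, of
\begin{equation}
\label{eq:est}
\sum_{t=0}^{T-1}M_t(s_t)^\top w_t\,(\hat Q_t-b_t).
\end{equation}
We consider two baselines $b_t$. The first is $\tilde V_t=\E[\hat Q_t\mid h_t]$, the value of the noisy policy, as in \citet{bastani}. The second is $V_t(s_t)$. Results hold for both unless stated otherwise.

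\textbf{Gaussian and shell noise.}
Our upper bounds on $n$ use $\xi_t=\lambda_t\eta_t$, with deterministic scales $\lambda_t$ and i.i.d.\ $\eta_t$. For \emph{Gaussian noise}, $\eta_t\sim\mathcal N(0,I/d)$. For \emph{shell noise}, $\eta_t$ has density proportional to $\|\eta\|^{-d}\chi(\|\eta\|)$, where $\chi$ is a smooth cutoff equal to $1$ on $[1,2]$ and supported in $(1/2,3)$. The mass outside the shell $1\le\|\eta\|\le2$ can be made arbitrarily small.

\section{Main Results}
\label{sec:main}

\textbf{Assumptions.}
Fix $d$, $T$ and $K\ge1$. Let $\Sys(\sigma)$ be the class of systems and policies, of any state and parameter dimension, with noise level at most $\sigma$ and the following properties.

\begin{assumption}
\label{as}
The maps $f_t$, $R_t$ and $(\theta,s)\mapsto\pi_{\theta,t}(s)$ have bounded continuous derivatives. Moreover:
\begin{enumerate}
\item[(i)] $\|M_t(s)\|\le1$ and $\|g_t(s)\|\le1$.
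\item[(ii)] $V_t$, $G_t$ and $a\mapsto\nabla_aQ_t(s,a)$ are $K$-Lipschitz.
\item[(iii)] $\|s_t-\bar s_t\|\le K\sum_{t'<t}(\|\xi_{t'}\|+\|\zeta_{t'}\|)$, where $\bar s_t$ is the trajectory with $\xi=\zeta=0$.
\end{enumerate}
\end{assumption}

\begin{remark}
Suppose that first and second derivatives are bounded, as in \citet{bastani}. Then (i) holds after rescaling the rewards and parameters, and the chain rule gives (ii) and (iii) with $K=e^{O(T)}$ independent of $\sigma$. For unstable systems the rescaling can be exponential in $T$. We measure $\epsilon$ in the rescaled units.
\end{remark}

\textbf{Sample complexity.}
We optimize over schemes and take the worst case over systems.

\begin{definition}
The \emph{optimal sample complexity} $n^*$ is the least $n\ge1$ for which some scheme satisfies $\Pb[\|\hat D-\nabla J(\theta)\|>\epsilon]\le\delta$ throughout $\Sys(\sigma)$. Restricting to stationary schemes defines $n^*_{\rm stat}$. The \emph{optimal mean squared error} is
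\[
\MSE(\sigma)=\inf_{\text{schemes}}\ \sup_{\Sys(\sigma)}\ \E\|\hat D-\nabla J(\theta)\|^2\qquad\text{with }n=1.
\]
\end{definition}

\textbf{Main theorems.}
Let $C$ be a sufficiently large universal constant. Assume $\delta\le10^{-3}$ and $\epsilon\le10^{-4}/T$, and define
\[
H=\frac{C(dTK)^3}{\sqrt\delta},\qquad
\Psi(x)=\frac{T}{\epsilon^2}\left(d-1+\frac{d}{x^{2/T}-1}\right)\quad(x>1).
\]
For general schemes, we have:

\begin{theorem}
\label{thm:main}
For $0<\sigma<\epsilon/H$,
\[
\frac1C\,\Psi\!\left(\frac{H\epsilon}{\sigma}\right)\le n^*\le
\left\lceil\frac C\delta\,\Psi\!\left(\frac{\epsilon}{H\sigma}\right)\right\rceil .
\]
The upper bound is achieved by shell noise with geometrically decreasing scales. For $d\ge2$, it is also achieved by Gaussian noise with the same scales.
\end{theorem}

\begin{remark}
The bounds match when $\sigma\le\epsilon/H^2$ and $\delta$ is fixed. The logarithms of the two arguments of $\Psi$ are then within a factor $3$. Since $1-e^{-3a}\le3(1-e^{-a})$, the two values of $\Psi$ are within a factor $6$ for $d\ge2$, and within a factor $3H^{4/T}$ for $d=1$. The latter is bounded uniformly in $T$ when $K=e^{O(T)}$.
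\end{remark}

For stationary schemes, we have:

\begin{theorem}
\label{thm:stat}
If $(d,T)\ne(1,1)$ and $0\le\sigma\le\epsilon/H$, then
\[
\frac{dT^2}{C\epsilon^2}\le n^*_{\rm stat}\le\frac{CdT^2}{\delta\epsilon^2}.
\]
The upper bound is achieved by Gaussian noise.
\end{theorem}

\begin{remark}
This lower bound needs only linear systems with linear rewards, so it also holds if the target is the gradient for the noisy policy. The excluded case, a single scalar action, is in effect the one used for the lower bound of \citet{bastani}.
\end{remark}

For the mean squared error, let $j(\nu)$ be the first positive zero of the Bessel function $J_\nu$, and set
\[
c_0=0,\qquad c_{k+1}=4\,j\!\left(\tfrac12\sqrt{1+c_k}\right)^2 .
\]

\begin{theorem}
\label{thm:mse}
We have $\lim_{\sigma\to0}\MSE(\sigma)=(d-1)T$. For $d=1$ and the baseline $V_t$,
\[
\lim_{\sigma\to0}\ \log^2(1/\sigma)\,\MSE(\sigma)=c_T .
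\]
For $d=1$ and the baseline $\tilde V_t$, the corresponding lower and upper limits lie in $[c_T,4c_T]$. Here $c_1=4\pi^2$, and $c_T\sim\frac{16}{27}|\mathsf a|^3T^3$ as $T\to\infty$, where $\mathsf a\approx-2.338$ is the first zero of the Airy function.
\end{theorem}

\textbf{Proof strategy.}
The upper bounds split the error into two martingales and two small remainders. For the lower bounds on $n$, we put random signs in the rewards, so that an accurate estimator forces an average of i.i.d.\ matrices to be small. Lemma~\ref{lem:trunc} converts this into bounds on two moments, after discarding an event of probability $O(1/n)$. Those bounds require each perturbation to be large relative to the later ones, and a telescoping product limits how often this can happen. For Theorem~\ref{thm:mse}, the leading error is the sum of the conditional Fisher informations of the variables $\log|\xi_t|$. These variables must decrease and stay within an interval. The resulting dynamic program is solved by an eigenvalue problem with an inverse-square potential.

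\section{Discussion}

\textbf{Dependence on $\sigma$.}
For $d=T=1$, Theorem~\ref{thm:main} gives $1+\sigma^2/\epsilon^4$, which is the finite-difference rate. For longer horizons, the factor $(\sigma/\epsilon)^2$ degrades to $(\sigma/\epsilon)^{2/T}$. So finite differences do make better use of near determinism, as \citet{bastani} argued, in every case but one.

\textbf{Dependence on $d$.}
At $\sigma=0$, our proofs give $n^*=1$ for $d=1$ and $n^*=\Theta(dT/\epsilon^2)$ for $d\ge2$. The estimator uses the rank-one matrix $w_t\xi_t^\top$ in place of the identity, and the two can be close only when $d=1$.

\textbf{Dependence on $T$.}
For $d\ge2$, changing the shape of Gaussian noise gains at most a constant factor. Changing its schedule gains a factor of order $\min\{T,\log(\epsilon/\sigma)\}$.

\textbf{Dependence on the error criterion.}
For $d=1$, one rollout has error $\epsilon$ with high probability once $\sigma\lesssim\epsilon^{T+1}$. Mean squared error $\epsilon^2$ requires $\sigma\le\exp(-(\sqrt{c_T}+o(1))/\epsilon)$. Shell noise exploits the difference: its score is very large on the rarely sampled edges of the shell.

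\textbf{Limitations.}
Our lower bounds apply to the estimator \eqref{eq:est} with symmetric noise and independent rollouts, and not to arbitrary algorithms. We do not count the cost of learning the baseline. We have not determined the sharp dependence on $\delta$, or the exact constant in Theorem~\ref{thm:mse} for the baseline $\tilde V_t$.

\section{Conclusion}

With well-chosen action noise, the policy gradient theorem can give an accurate gradient from one rollout of a nearly deterministic system, but only when actions are scalar. In every dimension, a geometric schedule achieves the optimal sample complexity. A natural next question is how much of this gain survives when the baseline must be learned.

\begin{thebibliography}{99}
\small
\bibitem[Bastani(2020)]{bastani} O.~Bastani. Sample complexity of estimating the policy gradient for nearly deterministic dynamical systems. \emph{AISTATS}, 2020. arXiv:1901.08562.
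\bibitem[Bickel(1981)]{bickel} P.~J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.}, 9, 1981.
\bibitem[Cover and Thomas(2006)]{cover} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.
\bibitem[Flaxman et~al.(2005)]{flaxman} A.~Flaxman, A.~Kalai, and H.~B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. \emph{SODA}, 2005.
\bibitem[Gao and Sener(2022)]{gao} K.~Gao and O.~Sener. Generalizing Gaussian smoothing for random search. \emph{ICML}, 2022.
\bibitem[Han and Yang(2026)]{han} H.~Han and H.~Yang. Non-uniform noise-to-signal ratio in the REINFORCE policy-gradient estimator. arXiv:2602.01460, 2026.
\bibitem[Huang and Jiang(2020)]{huang} J.~Huang and N.~Jiang. From importance sampling to doubly robust policy gradient. \emph{ICML}, 2020.
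\bibitem[Huber(1974)]{huber} P.~J. Huber. Fisher information and spline interpolation. \emph{Ann. Statist.}, 2:1029--1033, 1974.
\bibitem[Landsman(2000)]{landsman} Z.~Landsman. On the minimum of the Fisher information about the scale parameter and the singular Sturm--Liouville problem. \emph{J. Statist. Plann. Inference}, 88:29--35, 2000.
\bibitem[Ledoux and Talagrand(1991)]{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Ma and Huang(2025)]{ma} S.~Ma and H.~Huang. Revisiting zeroth-order optimization: minimum-variance two-point estimators and directionally aligned perturbations. arXiv:2510.19975, 2025.
\bibitem[Olver et~al.(2010)]{nist} F.~Olver, D.~Lozier, R.~Boisvert, and C.~Clark, editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge, 2010.
\bibitem[Paczolay et~al.(2026)]{paczolay} G.~Paczolay, M.~Papini, A.~M. Metelli, I.~Harmati, and M.~Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165, 2026.
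\bibitem[Parmas and Sugiyama(2019)]{parmas} P.~Parmas and M.~Sugiyama. A unified view of likelihood ratio and reparameterization gradients and an optimal importance sampling scheme. arXiv:1910.06419, 2019.
\bibitem[Preiss et~al.(2019)]{preiss} J.~Preiss, S.~Arnold, C.-Y. Wei, and M.~Kloft. Analyzing the variance of policy gradient estimators for the linear-quadratic regulator. arXiv:1910.01249, 2019.
\bibitem[Roberts and Tedrake(2009)]{roberts} J.~Roberts and R.~Tedrake. Signal-to-noise ratio analysis of policy gradient algorithms. \emph{NIPS 21}, 2009.
\bibitem[Sadegh and Spall(1998)]{sadegh} P.~Sadegh and J.~Spall. Optimal random perturbations for stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Trans. Automat. Control}, 43, 1998.
\bibitem[Silver et~al.(2014)]{silver} D.~Silver, G.~Lever, N.~Heess, T.~Degris, D.~Wierstra, and M.~Riedmiller. Deterministic policy gradient algorithms. \emph{ICML}, 2014.
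\bibitem[Spall(1992)]{spall} J.~Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Trans. Automat. Control}, 37, 1992.
\bibitem[Sutton et~al.(2000)]{sutton} R.~Sutton, D.~McAllester, S.~Singh, and Y.~Mansour. Policy gradient methods for reinforcement learning with function approximation. \emph{NIPS 12}, 2000.
\bibitem[Williams(1992)]{williams} R.~J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 8, 1992.
\bibitem[Ziemann et~al.(2022)]{ziemann} I.~Ziemann, A.~Tsiamis, H.~Sandberg, and N.~Matni. How are policy gradient methods affected by the limits of control? arXiv:2206.06863, 2022.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{Preliminaries.}
We abbreviate $M_t=M_t(s_t)$ and $g_t=g_t(s_t)$. Time indices in sums range over $\{0,\dots,T-1\}$. Define
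\[
r_t=Q_t(s_t,a_t)-V_t(s_t)-g_t\cdot\xi_t,\qquad
N_t=R_t(s_t,a_t)+V_{t+1}(s_{t+1})-Q_t(s_t,a_t).
\]
By Assumption~\ref{as}(ii), $|r_t|\le K\|\xi_t\|^2/2$. Given $(h_t,\xi_t)$, the variable $N_t$ is centered with variance at most $K^2\sigma^2$. Telescoping gives
\[
\hat Q_t-V_t(s_t)=\sum_{t'\ge t}(g_{t'}\cdot\xi_{t'}+N_{t'}+r_{t'}).
\]
Since the noise is symmetric, it follows that
\begin{equation}
\label{eq:base}
|\tilde V_t-V_t(s_t)|\le\frac K2\sum_{t'\ge t}\E[\|\xi_{t'}\|^2\mid h_t].
\end{equation}
The error of one rollout is $\Delta_1+\Delta_2+\Delta_3+\Delta_4$, where
\begin{align*}
\Delta_1&=\sum_tM_t^\top(w_t\xi_t^\top-I)g_t,&
\Delta_2&=\sum_tM_t^\top w_t\Big(\sum_{t'>t}g_{t'}\cdot\xi_{t'}+\sum_{t'\ge t}N_{t'}\Big),\\
\Delta_3&=\sum_tM_t^\top w_t\Big(V_t(s_t)-b_t+\sum_{t'\ge t}r_{t'}\Big),&
\Delta_4&=\sum_tG_t(s_t)-\nabla J(\theta).
\end{align*}
Comparing both terms of $\Delta_4$ with $\sum_tG_t(\bar s_t)$ and using (ii) and (iii), we get
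\begin{equation}
\label{eq:d4}
\|\Delta_4\|_{L^2}\le K^2T^2\big(\max_t\|\xi_t\|_{L^2}+2\sigma\big).
\end{equation}

\paragraph{Bounding the error for Gaussian and shell noise.}
Let $\lambda\ge\lambda_0\ge\dots\ge\lambda_{T-1}>0$ and $\lambda\ge\sigma$. For shell noise, choose $\chi$ so that the mass outside the shell is at most $\delta/(2nT)$, and condition on all $nT$ draws lying in the shell. This costs probability at most $\delta/2$, and the draws remain independent and rotation invariant. Now $w_t=\omega_t/\lambda_t$, where $\omega_t=d\eta_t/\|\eta_t\|^2$ for shell noise and $\omega_t=d\eta_t$ for Gaussian noise. In both cases,
\[
\E\omega_t=0,\qquad \E\omega_t\eta_t^\top=I,\qquad
\E\|\omega_t\|^2\le d^2,\qquad \E\eta_t\eta_t^\top\preceq\tfrac4dI,
\]
and $\|\omega_t\|_{L^4}/d$ and $\|\eta_t\|_{L^8}$ are bounded by universal constants. Also, $\E\|(\omega_t\eta_t^\top-I)g\|^2$ equals $(d-1)\|g\|^2$ for shell noise and $(d+1)\|g\|^2$ for Gaussian noise.

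The terms of $\Delta_1$ are martingale differences. Hence $\E\|\Delta_1\|^2$ is at most $(d-1)T$ for shell noise and $(d+1)T$ for Gaussian noise. Next, let $W_t=\sum_{t'\le t}M_{t'}^\top w_{t'}$, a martingale with $\E\|W_t\|^2\le\sum_{t'\le t}d^2/\lambda_{t'}^2$. Then
\[
\Delta_2=\sum_t\big[(g_t\cdot\xi_t)W_{t-1}+N_tW_t\big]
\]
is a sum of $2T$ martingale differences, so
\begin{equation}
\label{eq:d2}
\E\|\Delta_2\|^2\le\sum_t\frac{4d}{\lambda_t^2}\Big(dTK^2\sigma^2+\sum_{t'>t}\lambda_{t'}^2\Big).
\end{equation}
By \eqref{eq:base}, applied to the unconditioned scheme, $|b_t-V_t(s_t)|\le5KT\lambda_t^2$. H\"older's inequality then bounds the $t$-th term of $\Delta_3$ in $L^2$ by $O(dKT\lambda_t)$. With \eqref{eq:d4}, we get $\|\Delta_3+\Delta_4\|_{L^2}\le C_1dK^2T^2\lambda$ for a universal $C_1$.

Set $\lambda=\epsilon\sqrt\delta/(4C_1dK^2T^2)$. Since $\Delta_1$ and $\Delta_2$ are centered,
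\[
\E\|\hat D-\nabla J(\theta)\|^2\le\frac4n\big(\E\|\Delta_1\|^2+\E\|\Delta_2\|^2\big)+\frac{\epsilon^2\delta}{8}.
\]
By Markov's inequality, the total failure probability is at most $\delta$ whenever
\begin{equation}
\label{eq:suff}
n\ge\frac{16}{\delta\epsilon^2}\big(\E\|\Delta_1\|^2+\E\|\Delta_2\|^2\big).
\end{equation}

\paragraph{Upper bound on the sample complexity.}
Let
\[
\kappa=\Big(\frac{\epsilon}{H\sigma}\Big)^{2/T}>1,\qquad
\Sigma_t=\kappa^{T-t}dTK^2\sigma^2,\qquad
\lambda_t^2=\Sigma_t-\Sigma_{t+1}.
\]
For $C\ge4C_1$, we have $\Sigma_0=dTK^2\epsilon^2/H^2\le\lambda^2$, so $\lambda_0\le\lambda$ and $\sigma\le\lambda$. The bracket in \eqref{eq:d2} equals $\Sigma_{t+1}=\lambda_t^2/(\kappa-1)$. Thus $\E\|\Delta_2\|^2\le4dT/(\kappa-1)$, and \eqref{eq:suff} holds for shell noise once $n\ge64\Psi(\epsilon/(H\sigma))/\delta$. The same is true for Gaussian noise when $d\ge2$, because then $d+1\le3(d-1)$.

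\paragraph{Test systems.}
For the lower bounds, take a scalar state with $s_0=0$, $f_t\equiv0$, and $\zeta_t=\pm\sigma$ equally likely. Let $\pi_{\theta,t}(s)=\theta_t$, at $\theta=(\theta_0,\dots,\theta_{T-1})=0$. Let $R_T(s)=\alpha''s$ for a sign $\alpha''$, and let $R_t(s,a)=\phi_t(a)$, where $\phi_t$ is odd and has first and second derivatives of norm at most $1$.

These systems satisfy Assumption~\ref{as} with $K=1$. Both baselines vanish by symmetry, and the law of $(\xi_t,w_t,\zeta_t)_t$ does not depend on the rewards. Block $t$ of the error of one rollout is
\begin{equation}
\label{eq:block}
w_t\Big(\sum_{t'\ge t}\phi_{t'}(\xi_{t'})+\alpha''\zeta_{T-1}\Big)-\nabla\phi_t(0).
\end{equation}
We will bound from below the quantities
\[
F_t=\|w_t\xi_t^\top-I\|_F^2+\|w_t\|^2\Big(d\sigma^2+\sum_{t'>t}\|\xi_{t'}\|^2\Big),
\]
using two elementary facts:
\begin{gather}
\|w\xi^\top-I\|_F^2=\|w\|^2\|\xi\|^2-2w\cdot\xi+d\ge(w\cdot\xi-1)^2+d-1,\label{eq:rank}\\
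\min_{w\in\R}\big[(w\xi-1)^2+w^2S\big]=\frac{S}{\xi^2+S}\qquad(\xi\in\R,\ S>0).\label{eq:min}
\end{gather}

\paragraph{Reduction to moment bounds.}
Suppose that a scheme succeeds on $\Sys(\sigma)$ with $n$ rollouts. Let $\tau=10^4T\epsilon\le1$ and $\beta=20\epsilon/\tau=1/(500T)$. Define $\psi:\R^d\to\R^d$ by $\psi(a)_i=\tau\sin(a_i/\tau)$. For sign vectors $\alpha_t,\alpha_t'\in\{\pm1\}^d$, the rewards
\[
\phi_t(a)=\frac{\alpha_t\cdot a+\tau\,\alpha_t'\cdot\psi(a)}{2\sqrt d}
\]
give a test system. Collect all the signs, including $\alpha''$, in a vector $\alpha$. By \eqref{eq:block}, the error of one rollout is $X\alpha$, for a random matrix $X$ whose law does not depend on $\alpha$. The nonzero blocks in block row $t$ of $X$ are $w_t\zeta_{T-1}$ and
\[
\frac{w_t\xi_{t'}^\top-\one\{t'=t\}I}{2\sqrt d},\qquad
\frac{\tau\,(w_t\psi(\xi_{t'})^\top-\one\{t'=t\}I)}{2\sqrt d}\qquad(t'\ge t).
\]

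For a fixed matrix $A$ and uniform signs, $\E\|A\alpha\|^2=\|A\|_F^2$ and $\E\|A\alpha\|^4\le3\|A\|_F^4$. If $A\neq0$, the Paley--Zygmund inequality gives $\Pb[\|A\alpha\|>\|A\|_F/2]\ge3/16$. Hence the average $\bar X$ over the $n$ rollouts satisfies $\Pb[\|\bar X\|_F>2\epsilon]\le16\delta/3\le1/100$.

By Lemma~\ref{lem:trunc}, there is an event for one rollout, of probability at least $0.95$, such that the conditional law $\Pb'$ and expectation $\E'$ satisfy $\|\E'X\|_F\le10\epsilon$ and $\E'\|X\|_F^2\le132n\epsilon^2$. Taking traces of the blocks with $t'=t$ gives, for every $t$,
\begin{equation}
\label{eq:mean}
|\E'[w_t\cdot\xi_t]-d|\le\beta d,\qquad |\E'[w_t\cdot\psi(\xi_t)]-d|\le\beta d.
\end{equation}
Since $\|X\|_F^2\ge\sum_tF_t/(4d)$, we also have
\begin{equation}
\label{eq:nv}
n\ge\frac{Tv}{528\,\epsilon^2},\qquad\text{where}\quad v=\frac1{dT}\sum_t\E'F_t .
\end{equation}
We now prove three lower bounds on $v$. Let $\ell=T^{-1}\log(1+4T\tau^2/\sigma^2)$.

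\paragraph{Bounding $v$ using rank.}
For $d\ge2$, \eqref{eq:rank}, \eqref{eq:mean} and Jensen's inequality give
\[
\E'F_t\ge(d-1-\beta d)^2+d-1\ge d(d-1)-2\beta d^2\ge d^2/3.
\]
Therefore
\begin{equation}
\label{eq:v1}
v\ge d/3\qquad(d\ge2).
\end{equation}

\paragraph{Bounding $v$ using interference.}
Let $m_t$ be random variables with $0\le m_t\le\|\xi_t\|$ and $\E'[\|w_t\|m_t]\ge d/2$. Put $S_t=d\sigma^2+\sum_{t'\ge t}m_{t'}^2$. The identity in \eqref{eq:rank} gives $\|w_t\|^2S_t\le F_t+2w_t\cdot\xi_t-d$, so $\E'[\|w_t\|^2S_t]\le\E'F_t+2d$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:cs}
\frac{d^2}{4}\le(\E'F_t+2d)\;\E'\!\left[\frac{m_t^2}{S_t}\right].
\end{equation}
By \eqref{eq:mean}, we may take $m_t=\|\psi(\xi_t)\|\le\tau\sqrt d$. Then, on every rollout,
\[
\sum_t\frac{m_t^2}{S_t}=\sum_t\Big(1-\frac{S_{t+1}}{S_t}\Big)\le\log\frac{S_0}{S_T}\le T\ell .
\]
Divide \eqref{eq:cs} by $\E'F_t+2d$, sum over $t$, and use the convexity of $1/x$. This yields
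\begin{equation}
\label{eq:v2}
v+2\ge\frac{d}{4\ell}.
\end{equation}

\paragraph{Bounding $v$ for scalar actions.}
We claim that
\begin{equation}
\label{eq:v3}
v\ge e^{-\ell}/13\qquad(d=1).
\end{equation}
First we show that large perturbations are rare. Let $e_t=w_t\xi_t-1$ and $\gamma_t=1-\psi(\xi_t)/\xi_t\in[0,2]$. Since $(1+e_t)\gamma_t=w_t\xi_t-w_t\psi(\xi_t)$, \eqref{eq:mean} gives $\E'[(1+e_t)\gamma_t]\le2\beta$. Also, $|e_t|\gamma_t\le e_t^2+\gamma_t^2/4\le F_t+\gamma_t/2$. Thus $\E'\gamma_t\le4\beta+2\E'F_t$. Call $t$ \emph{bad} if $|\xi_t|>2\tau$, in which case $\gamma_t\ge1/2$. The fraction $B$ of bad times therefore satisfies $\E'B\le8\beta+4v$.

Next, let $S_t'=\sigma^2+\sum_{t'\ge t}\xi_{t'}^2\one\{t'\text{ is not bad}\}$. If $t$ is not bad, \eqref{eq:min} gives $F_t\ge S'_{t+1}/S'_t$. If $t$ is bad, this ratio is $1$. By the inequality of arithmetic and geometric means, on every rollout,
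\begin{equation}
\label{eq:amgm}
B+\frac1T\sum_tF_t\ge\frac1T\sum_t\frac{S'_{t+1}}{S'_t}\ge\Big(\frac{S'_T}{S'_0}\Big)^{1/T}\ge e^{-\ell}.
\end{equation}
If $v\ge\beta$, taking expectations gives $e^{-\ell}\le8\beta+5v\le13v$. If $v<\beta$, then $\Pb'[B>0]\le T\,\E'B\le12T\beta\le1/2$. Applying \eqref{eq:amgm} on the event $B=0$ gives $v\ge e^{-\ell}/2$. This proves \eqref{eq:v3}.

\paragraph{Lower bound on the sample complexity.}
We use $\ell\le e^\ell-1$ and distinguish three cases.
\begin{itemize}
\item If $d\ge2$, then \eqref{eq:v1} gives $d-1\le3v$ and $v+2\le4v$. So $d/(e^\ell-1)\le16v$ by \eqref{eq:v2}.
\item If $d=1$ and $\ell\le1/16$, then \eqref{eq:v2} gives $v\ge1/(8\ell)$. So $1/(e^\ell-1)\le8v$.
\item If $d=1$ and $\ell>1/16$, then $1/(e^\ell-1)\le17e^{-\ell}\le221v$ by \eqref{eq:v3}.
\end{itemize}
In each case $221v\ge d-1+d/(e^\ell-1)$. Finally, $\sigma\le\epsilon$ implies $e^{T\ell}=1+4\cdot10^8T^3\epsilon^2/\sigma^2\le(H\epsilon/\sigma)^2$ for large $C$. The lower bound now follows from \eqref{eq:nv}. \qed

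\section{Proof of Theorem~\ref{thm:stat}}

\paragraph{Upper bound on the sample complexity.}
Use Gaussian noise with every $\lambda_t$ equal to the value $\lambda$ in Appendix~\ref{app:main}. Since $dTK^2\sigma^2\le\lambda^2$, \eqref{eq:d2} gives $\E\|\Delta_2\|^2\le4dT^2$. The bound follows from \eqref{eq:suff}.

\paragraph{Lower bound on the sample complexity.}
We use the reduction of Appendix~\ref{app:main}, and take $m_t=\|\xi_t\|$ in \eqref{eq:cs}. Only the first inequality in \eqref{eq:mean} is needed, so the terms involving $\psi$ may be dropped from the rewards.

Under $\Pb$ the $\xi_t$ are i.i.d., so exchangeability gives $\E[m_t^2/S_t]\le1/(T-t)$. Since $\Pb'\le2\Pb$, \eqref{eq:cs} yields $\E'F_t+2d\ge d^2(T-t)/8$. Averaging over $t$, we get $v+2\ge dT/16$.

It remains to bound $v$ away from zero. For $d\ge2$, \eqref{eq:v1} gives $v\ge2/3$. For $d=1$ and $t\le T-2$, \eqref{eq:min} gives $F_t\ge\xi_{t+1}^2/(\xi_t^2+\xi_{t+1}^2)$. This ratio lies in $[0,1]$ and has mean $1/2$ under $\Pb$, so its mean under $\Pb'$ is at least $0.45$. As $T\ge2$, we get $v\ge1/5$. In both cases $11v\ge v+2\ge dT/16$, and \eqref{eq:nv} completes the proof. \qed

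\section{Proof of Theorem~\ref{thm:mse}}

\paragraph{Preliminaries.}
For a $C^1$ density $q$ on $\R$, let $\mathcal I(q)=\int_{q>0}q'^2/q$ be its Fisher information. If this is finite, then $u=\sqrt q$ belongs to the Sobolev space $W^{1,2}(\R)$ and $\mathcal I(q)=4\int u'^2$.

We use the classical variational characterization of Bessel zeros. For $\nu\ge1/2$, the minimum of $\int_0^1(u'^2+(\nu^2-\frac14)u^2/x^2)\,dx$ over $u\in W_0^{1,2}(0,1)$ with $\int u^2=1$ is $j(\nu)^2$. It is attained at a multiple of $\sqrt x\,J_\nu(j(\nu)x)$. By rescaling, for every $y>0$,
\begin{equation}
\label{eq:bessel}
\min\left\{\int_0^y\Big(4u'^2+\frac{c_k}{x^2}u^2\Big)dx\ :\ u\in W_0^{1,2}(0,y),\ \int u^2=1\right\}=\frac{c_{k+1}}{y^2}.
\end{equation}
By Hardy's inequality the functional is continuous on $W_0^{1,2}(0,y)$, so smooth compactly supported functions give the same infimum.

\paragraph{Upper bound on the mean squared error.}
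Fix $\iota>0$. For $k<T$, choose a normalized $u_k\in C_c^\infty(0,1)$ that is within a factor $1+\iota$ of optimal in \eqref{eq:bessel} with $y=1$. Let $z_t$ be independent with densities $q_t=u_{T-1-t}^2$, and let $\hat\xi_t$ be independent uniform unit vectors. With $\Lambda=\log(1/\sigma)$, define
\[
x_{-1}=1,\qquad x_t=x_{t-1}z_t,\qquad \rho_t=\sigma e^{\Lambda x_t},\qquad \xi_t=\rho_t\hat\xi_t .
\]
This is a scheme: the conditional density of $\xi_t$ is proportional to $\|\xi\|^{-d}q_t\big(\log(\|\xi\|/\sigma)/(\Lambda x_{t-1})\big)$. Its score is given by
\[
w_t=\Big(d-\frac{y_t}{\Lambda}\Big)\frac{\hat\xi_t}{\rho_t},\qquad
y_t=\frac{q_t'(z_t)}{x_{t-1}\,q_t(z_t)} .
\]
Since $\E[y_t\mid h_t]=0$, we have $\E[w_t\xi_t^\top\mid h_t]=I$. So the terms of $\Delta_1$ are martingale differences, and
\[
\E\|\Delta_1\|^2\le\sum_t\Big(\frac{\E(d-y_t/\Lambda)^2}{d}-1\Big)=(d-1)T+\frac1{d\Lambda^2}\sum_t\E y_t^2 .
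\]
Here $\E y_t^2=\mathcal I(q_t)\prod_{t'<t}\E z_{t'}^{-2}$. Hence $\sum_t\E y_t^2=c'_T$, where $c_0'=0$ and $c'_{k+1}=\int(4u_k'^2+c_k'u_k^2/x^2)\,dx$. By induction, $c_T'\le(1+\iota)^Tc_T$.

The $z_t$ lie in a fixed compact subset of $(0,1)$. So there is $\mu>0$, independent of $\sigma$, such that $\rho_0$, $\rho_{t+1}/\rho_t$ and $\sigma/\rho_{T-1}$ are all surely at most $\sigma^\mu$. Moreover, $\rho_tw_t$ stays bounded in $L^2$ as $\sigma\to0$. For the baseline $V_t$, bounding $\Delta_2$ and $\Delta_3$ term by term and using \eqref{eq:d4} gives $\|\Delta_2+\Delta_3+\Delta_4\|_{L^2}=O(\sigma^\mu)$, uniformly over $\Sys(\sigma)$. Thus
\begin{equation}
\label{eq:mseup}
\MSE(\sigma)\le(d-1)T+\frac{(1+\iota)^Tc_T}{d\Lambda^2}+O(\sigma^\mu).
\end{equation}
For the baseline $\tilde V_t$, use $\Lambda=\frac12\log(1/\sigma)$ instead. Then $\rho_t\le\sqrt\sigma$, so $|\tilde V_t-V_t(s_t)|\le KT\sigma$ by \eqref{eq:base}. The extra term in $\Delta_3$ is again $O(\sigma^\mu)$, and \eqref{eq:mseup} holds with this $\Lambda$. Letting $\sigma\to0$ and then $\iota\to0$ proves all the upper bounds.

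\paragraph{Lower bound on the limit.}
Fix a scheme with finite worst-case mean squared error $m$. Averaging over the signs in the test systems with $\phi_t(a)=\alpha_t\cdot a/\sqrt d$ gives
\begin{equation}
\label{eq:mF}
\sum_t\E F_t\le dm .
\end{equation}
In particular, $\|w_t\|\|\xi_t\|$ is integrable. Integrating by parts against a smooth cutoff whose radius tends to infinity shows that $\E[w_t\cdot\xi_t\mid h_t]=d$. By \eqref{eq:rank}, $\E F_t\ge d(d-1)$, so $m\ge(d-1)T$.

\paragraph{Ordering the perturbations.}
From now on, $d=1$. We claim that the expected number of violated inequalities in the chain
\begin{equation}
\label{eq:chain}
3\ge|\xi_0|\ge|\xi_1|\ge\dots\ge|\xi_{T-1}|\ge\sigma
\end{equation}
is at most $10m$. If the inequality to the right of $|\xi_t|$ fails, then $F_t\ge1/2$ by \eqref{eq:min}. By \eqref{eq:mF}, these failures contribute at most $2m$. Next, the test systems with $\phi_0=\sin$ and all other $\phi_t=0$ give $\E(w_0\sin\xi_0-1)^2\le m$. If $|\xi_0|>3$, then either $|w_0\xi_0-1|>1/2$, or $|w_0|\le1/2$ and hence $|w_0\sin\xi_0-1|\ge1/2$. Thus $\Pb[|\xi_0|>3]\le8m$, and the claim follows.

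Now let $\Lambda=\log(3/\sigma)$, $x_{-1}=1$ and $x_t=\Lambda^{-1}\log(|\xi_t|/\sigma)$. Then \eqref{eq:chain} reads $x_{-1}\ge x_0\ge\dots\ge x_{T-1}\ge0$. Given $h_t$, the variable $x_t$ has density $q_t(x)=2\Lambda\xi\,p_t(\xi\mid h_t)$, evaluated at $\xi=\sigma e^{\Lambda x}$. Its logarithmic derivative at $x_t$ is $\Lambda(1-w_t\xi_t)$. By \eqref{eq:mF},
\begin{equation}
\label{eq:fisher}
\sum_t\E\,\mathcal I(q_t)\le\Lambda^2m .
\end{equation}

\paragraph{Lower bound on the constant.}
For a penalty $A>0$, define $U_0^A(y)=A\one\{y<0\}$ and
\[
U_{k+1}^A(y)=\inf_q\left\{\mathcal I(q)+\int q(x)\big(U_k^A(x)+A\one\{x>y\}\big)dx\right\},
\]
where $q$ ranges over $C^1$ densities on $\R$. These functions are bounded for each $A$, nonincreasing in $y$, and nondecreasing in $A$. Taking $q=q_t$ shows that
\[
\E U_{T-t}^A(x_{t-1})\le\E\,\mathcal I(q_t)+A\,\Pb[x_t>x_{t-1}]+\E U_{T-t-1}^A(x_t).
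\]
Summing over $t$, and using \eqref{eq:fisher} and the bound on violations, we get $U_T^A(1)\le(\Lambda^2+10A)m$. This holds for every scheme, so
\begin{equation}
\label{eq:liminf}
\liminf_{\sigma\to0}\ \log^2(1/\sigma)\,\MSE(\sigma)\ge U_T(1),\qquad\text{where}\quad U_k=\lim_{A\to\infty}U_k^A .
\end{equation}

We claim that $U_k(y)=\infty$ for $y<0$ and $U_k(y)\ge c_k/y^2$ for $y>0$. This is clear for $k=0$. Assume it for $k$, and fix $y$ with $U_{k+1}(y)<\infty$. For integers $A\to\infty$, choose $q_A$ within $1/A$ of the infimum defining $U_{k+1}^A(y)$. The functions $\sqrt{q_A}$ are bounded in $W^{1,2}(\R)$, so a subsequence converges weakly and locally uniformly to some $u$.

The mass of $q_A$ on $(y,\infty)$ is $O(1/A)$. For each $a>0$, its mass on $(-\infty,-a)$ is $O(1/U_k^A(-a))$ by monotonicity, and this tends to zero. Therefore $\int u^2=1$ and $u$ vanishes outside $[0,y]$. It follows that $y>0$ and $u\in W_0^{1,2}(0,y)$. Weak lower semicontinuity, Fatou's lemma and \eqref{eq:bessel} give
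\[
U_{k+1}(y)\ge\int_0^y\Big(4u'^2+\frac{c_k}{x^2}u^2\Big)dx\ge\frac{c_{k+1}}{y^2}.
\]
This proves the claim. In particular $U_T(1)\ge c_T$, and \eqref{eq:liminf} is the required lower bound.

\paragraph{Growth of $c_T$.}
Since $j(1/2)=\pi$, we have $c_1=4\pi^2$. Let $\nu_k=\frac12\sqrt{1+c_k}$, so that $\nu_{k+1}^2=j(\nu_k)^2+\frac14$. We use the facts that $j(\nu)>\nu$ and $j(\nu)=\nu+2^{-1/3}|\mathsf a|\nu^{1/3}+O(\nu^{-1/3})$ \citep[Section~10.21]{nist}. The first gives $\nu_k\to\infty$, and the second then gives $\nu_{k+1}^{2/3}-\nu_k^{2/3}\to\frac23\,2^{-1/3}|\mathsf a|$. Hence $c_T\sim4\nu_T^2\sim\frac{16}{27}|\mathsf a|^3T^3$. \qed

\section{Technical Lemma (From Concentration to Moments)}

The following is a standard symmetrization argument, of the kind used to prove the converse of the three-series theorem. We include it to fix the constants. We use L\'evy's inequality \citep[Proposition~2.3]{lt}: independent symmetric random vectors satisfy $\Pb[\max_i\|Y_i\|>a]\le2\Pb[\|\sum_iY_i\|>a]$. We also use the Paley--Zygmund inequality in the form $\Pb[Z>\E Z/4]\ge\frac9{16}(\E Z)^2/\E Z^2$ for $Z\ge0$.

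\begin{lemma}
\label{lem:trunc}
Let $X,X_1,\dots,X_n$ be i.i.d.\ in a Euclidean space, and suppose $\Pb[\|n^{-1}\sum_iX_i\|>r]\le1/100$. Then there is a closed ball $\mathcal B$ with $\Pb[X\notin\mathcal B]\le1/(20n)$ such that
\[
\big\|\E[X\mid X\in\mathcal B]\big\|\le5r,\qquad
\E\big[\|X\|^2\mid X\in\mathcal B\big]\le33nr^2 .
\]
\end{lemma}

\begin{proof}
Let $L=nr$, and let $Y_i=X_i-X_i'$, where the $X_i'$ are independent copies. Then $\Pb[\|\sum_iY_i\|>2L]\le0.02$, so $\Pb[\max_i\|Y_i\|>2L]\le0.04$. By independence, $n\Pb[\|Y_1\|>2L]\le-\log0.96\le1/20$. By Fubini's theorem, some ball $\mathcal B$ of radius $2L$ has $\Pb[X\notin\mathcal B]\le1/(20n)$.

For the rest of the proof, condition every $X_i$ and $X_i'$ to lie in $\mathcal B$. They remain i.i.d., and
\[
\Pb\Big[\Big\|\sum_iX_i\Big\|>L\Big]\le\frac{0.01}{0.95}\le0.02,\qquad
\Pb\Big[\Big\|\sum_iY_i\Big\|>2L\Big]\le0.04 .
\]
Let $\bar x=\E X_1$ and $s^2=\E\|\sum_iY_i\|^2=2n\E\|X_1-\bar x\|^2$. The $Y_i$ are symmetric with $\|Y_i\|\le4L$, so expanding the fourth power gives $\E\|\sum_iY_i\|^4\le3s^4+16L^2s^2$. If $s\ge4L$, this is at most $4s^4$, and Paley--Zygmund gives $\Pb[\|\sum_iY_i\|>2L]\ge9/64$, a contradiction. Hence $n\E\|X_1-\bar x\|^2\le8L^2$.

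By Chebyshev's inequality, $\|\sum_i(X_i-\bar x)\|\le4L$ with probability at least $1/2$. This event intersects the event $\|\sum_iX_i\|\le L$, so $\|\bar x\|\le5L/n=5r$. Finally, $\E\|X_1\|^2\le8nr^2+25r^2\le33nr^2$.
\end{proof}

\end{document}
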